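# Learning from Gerrymandered Data: Gaussian Process Regression with Output-Dependent Zoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial data is commonly published as district averages, and Gaussian process regression is a standard tool for recovering the underlying function. However, districts may be drawn by someone who has already seen the outputs. This study determines how much can still be learned in that case. For $n$ data points on a planar grid, in districts of $q^2$ points with perimeter at most $Pq$, we find the minimax rate over Hölder classes up to constants. Output-dependent zoning divides the sample size by $P^2(\log(16q/P))^{3/2}$. Without a perimeter limit, each district is worth only one observation. The lower bound follows from a forgery theorem: data from one function can be zoned so that the map and the averages together are indistinguishable from an honest release for another function. A transport norm determines when this is possible. The rate is attained by Gaussian process regression with an explicitly inflated variance function, and the resulting posterior standard deviation has the same order as the error.

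## 1 Introduction

Census, health and marketing data often reach the analyst as one location, one average and one count per district. Shikuri (2025) developed Gaussian process regression for such summarized data. In that method, inputs are replaced by representative locations, and the likelihood is replaced by a sample quasi-likelihood with a chosen variance function. The analysis links the accuracy to the size of the districts. Optimizing the assignment of points to districts is proposed as future work.

Once assignments can be optimized, the analyst must ask whether the summary can be trusted. The dependence of conclusions on boundaries is known as the modifiable areal unit problem (Gehlke and Biehl 1934; Openshaw and Taylor 1979). Electoral districts, school catchments and sales territories are often drawn with the outcomes in view. The usual safeguards are connectedness, equal population, short perimeters and publication of the map. To our knowledge, the accuracy of regression under these safeguards has not been determined.

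In this study, we determine it. Let the districts have width of order $h$, and let the regression function have smoothness $s$. We prove that the minimax error has order

$$h^s+n_{\rm eff}^{-\frac{s}{2s+2}},\qquad n_{\rm eff}=\frac{n}{P^2(\log(16q/P))^{3/2}},$$

whereas $n_{\rm eff}=n$ for maps drawn without the outputs. Boundary length therefore limits learning in a way that granularity does not capture. The lower bound holds with all four safeguards in force. We also characterize which signals a mapmaker can hide, and show that the variance function matched to the true likelihood gives an overconfident posterior.

## 2 Related Work

Regression from areal averages is studied as the change-of-support problem (Gotway and Young 2002) and through Gaussian processes with aggregated outputs (Law et al. 2018; Tanaka et al. 2019; Villejo et al. 2026). These works treat the regions as given. The asymptotic theory of Engh (2026) explicitly excludes gerrymandering. The input approximation bounds of Shikuri (2025) concern a fixed dataset, with constants that depend on it. Alexeev and Mixon (2018) proved that two compact districts can be gerrymandered in a random electorate. Chao and Dobriban (2023) studied estimation when an adversary slightly moves each data point. Our mapmaker changes no input and no output, and discloses the grouping.

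Several of our tools have earlier sources. The exponent $3/4$ comes from planar matching (Shor 1986; Leighton and Shor 1989; Talagrand 2014). We quote a lattice version of the upper bound from Ding and Wirth (2023), and Lemma 4.1 adapts the multiscale triangle construction of this literature. Exponentially accurate subset sums are due to Lueker (1998). Rates for Matérn priors with complete data were obtained by van der Vaart and van Zanten (2011). Inflating a variance, or tempering a likelihood, is a familiar route to robustness (Wedderburn 1974; Miller and Dunson 2019). Here we identify the amount required.

## 3 Preliminaries

### 3.1 Notations

Appendix A lists the main symbols. Let $M,q\ge2$ be integers, and put $N=Mq$, $n=N^2$, $m=M^2$ and $h=1/M$. Each site $i\in\Lambda=\{1,\dots,N\}^2$ has input $x_i=(i-(\frac12,\frac12))/N\in[0,1]^2$ and output

$$y_i=f(x_i)+\varepsilon_i,$$

where the $\varepsilon_i$ are independent standard normal variables. We write $y[A]=\sum_{i\in A}y_i$, and likewise $f[A]$ and $\varepsilon[A]$. Let $\partial A$ be the set of edges of $\mathbb Z^2$ with exactly one endpoint in $A$. The *squares* $Q_1,\dots,Q_m$ divide $\Lambda$ into $q\times q$ blocks.

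The norm of $L^2([0,1]^2)$ is $\|\cdot\|_2$. The inner product $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu'_i$ has norm $\|\cdot\|_n$. The positive constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute in Section 4. Elsewhere they may depend on $s$ and the covariance function.

### 3.2 Summarized Data

Fix $P\in[5,4q]$.

**Definition 3.1.** A *zoning* $\omega$ is a partition of $\Lambda$ into districts $A_j$, each of which fits in a $2q\times2q$ box and satisfies $|\partial A_j|\le P|A_j|/q$. It is *regular* if every district has exactly $q^2$ sites, is connected, and has connected complement in $\mathbb Z^2$.

For $P=4q$ the perimeter condition is void. Let $n_j$, $z_j$ and $\bar y_j$ be the size, centroid and output mean of $A_j$. The *release* is $(\omega,\bar y)$, which determines the summarized data $(z_j,\bar y_j,n_j)_j$. A *rule* is a possibly randomized map from $y$ to zonings. It is *honest* if $\omega$ is independent of $y$. Define

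$$\Phi=Pq\Bigl(\log\frac{16q}{P}\Bigr)^{3/4},\qquad \rho=\frac{\Phi}{qN}=n_{\rm eff}^{-1/2}.$$

Since $\Phi$ increases with $P$, we have

$$5(\log 3q)^{3/4}\,n^{-1/2}\le\rho\le6h.\tag{1}$$

### 3.3 Gaussian Process Regression

For $s>0$, let $\mathcal C^s$ be the unit ball of the Hölder space of order $s$ on $[0,1]^2$. The prior is a centered Gaussian process with a fixed Matérn covariance of smoothness $s$. The case $s=1/2$ is the Laplacian kernel. The reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space $H^{s+1}([0,1]^2)$, with an equivalent norm (Kanagawa et al. 2018).

For a constant variance function $v>0$, we use the working likelihood $\prod_j\mathcal N(\bar y_j;L_jf,v/n_j)$ in two versions:

- The *centroid version* has $L_jf=f(z_j)$. This is the method of Shikuri (2025).
- The *averaging version* has $L_jf=f[A_j]/n_j$.

Let $\hat f$ and $\mathrm{sd}(x)$ be the posterior mean and standard deviation. Put $(Lg)_i=L_jg$ for $i\in A_j$, and let $\lambda=v/n$. The standard variational formulas are

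$$\hat f=\arg\min_{g\in\mathcal H}\bigl(\|y-Lg\|_n^2+\lambda\|g\|_{\mathcal H}^2\bigr),\qquad 
\mathrm{sd}(x)^2=\sup_{g\ne0}\frac{\lambda\, g(x)^2}{\|Lg\|_n^2+\lambda\|g\|_{\mathcal H}^2}.\tag{2}$$

## 4 Output-Dependent Zoning

Redrawing boundaries preserves the sum of the outputs and moves parts of it between neighboring districts. We therefore measure a function by the flow needed to cancel it. Join adjacent squares by arbitrarily oriented edges $e$. For a vector $V=(V_e)$, let $(\operatorname{div}V)_a$ be the outflow minus the inflow at $Q_a$. For $g$ with $g[\Lambda]=0$, define the *transport norm*

$$\|g\|_{\rm tr}=\frac1{qN}\min\bigl\{\|V\|_\infty:(\operatorname{div}V)_a=g[Q_a]\text{ for all }a\bigr\}.$$

Let $\operatorname{osc}(g)$ be the largest difference between values of $g$ at sites in the same or adjacent squares.

We first show that a mapmaker can send a flow of order $\Phi$ through every edge. A *tile* is a copy of $\{1,\dots,w\}\times\{-w,\dots,w+1\}$. A *profile* is a vector $\psi\in\mathbb Z^w$ with

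$$\sum_u\psi(u)=0,\qquad\max_u|\psi(u)|\le w,\qquad\sum_{u=2}^w|\psi(u)-\psi(u-1)|\le4w.$$

It splits the tile into two parts of equal size, with *contrast*

$$D(\psi;y)=\tfrac12\Bigl(\sum_{t\le\psi(u)}y_{(u,t)}-\sum_{t>\psi(u)}y_{(u,t)}\Bigr).$$

**Lemma 4.1.** There are $c_0,w_0>0$ such that $\mathbb E\max_\psi D(\psi;\varepsilon)\ge c_0w(\log w)^{3/4}$ for all $w\ge w_0$.

*Proof.* See Appendix B.1. ∎

For a large constant $K_0$, set

$$r=\lceil P/K_0\rceil,\quad w=\lceil(q/r)^{1/6}\rceil,\quad\nu=2\lfloor q/(104w)\rfloor,\quad T=r\nu,\quad\Psi=c_0Tw(\log w)^{3/4}.$$

A *lane* consists of $\nu$ tiles placed end to end in the direction of $u$. For each edge $e=(a,a')$, let $R_e$ be a rectangle of $r$ adjacent lanes. The lanes cross the middle third of the common side of $Q_a$ and $Q_{a'}$ perpendicularly, with half of their length in each square.

Given a profile for each tile, assign the sites with $t\le\psi(u)$ to $A_a$ and the others to $A_{a'}$. The part of $Q_a$ outside the rectangles is its *core*, and it stays in $A_a$. Let $D_e(y)$ be the sum of the $T$ contrasts in $R_e$.

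**Lemma 4.2.** For a suitable $K_0$ and all large $q$, every choice of profiles gives a regular zoning. Moreover,

$$w\ge w_0,\qquad w\asymp(q/P)^{1/6},\qquad T/w^2\gtrsim\sqrt q,\qquad 20Tw\le\Psi\asymp\Phi.$$

*Proof.* See Appendix B.2. ∎

A large flow alone is not enough for a lower bound, because the map could reveal what was done. The next lemma lets the mapmaker hit a target almost exactly, and vary the target without changing the distribution of the map.

**Lemma 4.3.** Let $q$ be large, and let $y=g+\varepsilon$ with $\operatorname{osc}(g)\le1/w$. Fix $e$ and $|\theta|\le\Psi/4$. For each $\zeta\in\mathbb R$ there is a randomized choice of the profiles in $R_e$ with the following properties.

1. The profiles and $D_e(y)$ depend on $y$ only through linear forms on $R_e$ whose coefficients sum to zero.
2. The joint distribution of the profiles does not depend on $\zeta$.
3. If $|\zeta|\le T/500$, then $|D_e(y)-\theta-\zeta|\le Ce^{-c\sqrt q}$ with probability at least $1-Ce^{-c\sqrt q}$.

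*Proof.* See Appendix B.3. ∎

**Theorem 4.4 (Forgery).** There are $c,C>0$ with the following property. Let $f$ be arbitrary, and let $g$ satisfy

$$g[\Lambda]=0,\qquad\|g\|_{\rm tr}\le c\rho,\qquad h\operatorname{osc}(g)\le c\rho.$$

Then there are a rule for data from $f+g$ and an honest rule for data from $f$, both using only regular zonings, whose releases are within total variation distance $Cme^{-c\sqrt q}$.

*Proof.* See Appendix B.4. ∎

For the converse, we bound the noise that any zoning can move.

**Lemma 4.5.** Let $Z_a=\max_\omega\sum_j|\varepsilon[A_j\cap Q_a]|$, where the maximum is over all zonings. Then $\mathbb EZ_a^2\lesssim\Phi^2$.

*Proof.* See Appendix B.5. ∎

**Theorem 4.6 (Detection).** There is $C>0$ with the following property. Let $f$ be arbitrary, and suppose that $g[\Lambda]=0$ and $\|g\|_{\rm tr}>Ch\operatorname{osc}(g)$. Then there is a test of $f$ against $f+g$, based on the release, whose error probabilities are at most $C\rho/\|g\|_{\rm tr}$ under every rule.

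*Proof.* See Appendix B.6. ∎

For signals with $h\operatorname{osc}(g)\le c\rho$, these theorems place the threshold between forgery and detection at $\|g\|_{\rm tr}\asymp\rho$, without reference to a function class. Below the threshold, no statistic of the release exposes the manipulation. This includes the marginal likelihood and any hyperparameters learned from it.

## 5 Variance Function

We now study the posterior. Define the bandwidth $b$ and a norm on $\mathcal H$ by

$$b=(v/n)^{1/(2s+2)},\qquad\|g\|_{(b)}^2=\|g\|_2^2+b^{2s+2}\|g\|_{\mathcal H}^2,$$

and assume $h\le b\le3$. Statements apply to both versions of $L$ unless one is specified. Call a zoning *$p$-polygonal* if each district has at least $q^2/p$ sites and is the intersection of $\Lambda$ with at most $p$ half-planes.

**Lemma 5.1.** For every zoning and every $g\in\mathcal H$,

$$\|Lg\|_n^2+\lambda\|g\|_{\mathcal H}^2\asymp\|g\|_{(b)}^2,\qquad\|g\|_\infty\lesssim b^{-1}\|g\|_{(b)}.$$

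*Proof.* See Appendix C.1. ∎

**Lemma 5.2.** For every $f$ and every rule, there is a random variable $\Xi$ with $\mathbb E\Xi^2\lesssim\rho^2/b^2$ such that, for all $f^\circ\in\mathcal H$,

$$\|\hat f-f^\circ\|_2\lesssim\Xi+\max_j\bigl|f[A_j]/n_j-L_jf^\circ\bigr|+b^{s+1}\|f^\circ\|_{\mathcal H}.$$

If the rule is honest, $\rho$ can be replaced by $n^{-1/2}$. The same holds for rules using only $p$-polygonal zonings, with constants depending on $p$.

*Proof.* See Appendix C.2. ∎

**Theorem 5.3.** For every $f\in\mathcal C^s$ and every rule,

$$\mathbb E\|\hat f-f\|_2\lesssim\frac\rho b+b^s+\Delta,\qquad \mathrm{sd}(x)\asymp b^s\quad\text{for all }x\in[0,1]^2,$$

where $\Delta=0$ for the averaging version and $\Delta=h^2$ for the centroid version. For honest or $p$-polygonal rules, $\rho$ can be replaced by $n^{-1/2}$.

*Proof.* See Appendix C.3. ∎

The lower bounds need a mild condition on the district size, which makes the distance in Theorem 4.4 small.

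**Assumption 5.4.** $q^2\ge(\log n)^5$, and $n$ exceeds a sufficiently large constant.

**Theorem 5.5.** Suppose that Assumption 5.4 holds and $h\le b\le c$. For $f=0$, there is a rule using only regular zonings under which $\|\hat f\|_2\gtrsim\rho/b$ with probability at least $1/2$.

*Proof.* See Appendix C.4. ∎

Thus the term $\rho/b$ cannot be removed. Balancing it against $b^s$ leads to the variance function

$$v_*=\max\Bigl\{P^2\Bigl(\log\frac{16q}P\Bigr)^{3/2},\ q^2h^{2s}\Bigr\}.\tag{3}$$

The main result states that no method improves on this choice.

**Theorem 5.6 (Minimax rate).** Suppose that Assumption 5.4 holds. Uniformly in $q$ and $P\in[5,4q]$,

$$\inf_{\tilde f}\ \sup_{f\in\mathcal C^s}\ \sup_{\text{rules}}\ \mathbb E\|\tilde f-f\|_2\ \asymp\ h^s+\left(\frac{P^2(\log(16q/P))^{3/2}}{n}\right)^{\frac s{2s+2}},$$

where $\tilde f$ ranges over all estimators based on the release. The lower bound remains valid when only regular zonings are allowed.

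With $v=v_*$, the averaging version attains this rate, and $\mathrm{sd}(x)$ has the same order at every $x$. The centroid version does so too if $s\le2$ or $q^2\le\sqrt n$.

*Proof.* See Appendix C.5. ∎

## 6 Spatial Modeling

**Effective Sample Size.** In each row below, the minimax rate is $h^s+n_{\rm eff}^{-s/(2s+2)}$. The averaging version attains it with $v=\max\{n/n_{\rm eff},q^2h^{2s}\}$. The first two rows follow from Theorem 5.3, the lower bound $h^s$ in Appendix C.5, and the classical lower bound for complete data (Stone 1982).

| Restriction on the mapmaker | Order of $n_{\rm eff}$ |
|---|---|
| Does not see the outputs | $n$ |
| $p$-polygonal districts, with $p\ge4$ fixed | $n$ |
| Fixed $P\ge5$ | $n/(\log q)^{3/2}$ |
| General $P$ | $n/\bigl(P^2(\log(16q/P))^{3/2}\bigr)$ |
| Regular districts with no perimeter limit | $m$ |

**Compactness.** A district of area $q^2$ and perimeter $Pq$ has Polsby–Popper score $4\pi/P^2$ (Polsby and Popper 1991). Up to a constant and the logarithmic factor, the minimum permitted score is therefore the fraction of the sample that survives. A fixed perimeter limit $P\ge5$ still leaves an unbounded loss. Restricting districts to polygons with few sides removes it.

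**Overconfidence.** The variance function matched to the true likelihood is $v=1$. Suppose that $h\le n^{-1/(2s+2)}$, so that honest averages permit the complete-data rate. By Theorems 5.3 and 5.5, a mapmaker can make the error exceed the posterior standard deviation by a factor of order $P(\log(16q/P))^{3/4}$. If $h\asymp n^{-1/(2s+2)}$ and $P=4q$, pure noise produces a posterior mean whose norm stays away from zero, while the error bars vanish.

**Non-Gaussian Outputs.** The upper bounds use the noise only through independence, variances and Lemma 4.5. Since $Z_a$ is a seminorm of $\varepsilon$, symmetrization and tail comparison (Ledoux and Talagrand 1991, Lemma 4.6) extend that lemma to independent, centered, uniformly sub-Gaussian noise. Hence Theorems 4.6 and 5.3 also cover binary outputs.

## 7 Conclusion

We have determined the statistical cost of letting district boundaries depend on the outputs. A boundary can carry a flow of order $\Phi$, and this flow can be hidden from an analyst who sees the entire map. An explicit change of the variance function makes Gaussian process regression minimax optimal, at no additional computational cost.

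**Limitations.** The inputs form a planar grid, and the smoothness is known. The lower bounds require Gaussian noise and Assumption 5.4. Their mapmaker knows both the true function and the one being imitated. The constants are not optimized, so (3) specifies the order of the variance and does not calibrate a coverage level.

**Future Works.** Irregular inputs, higher dimensions and lower bounds for count data remain open. It would also be useful to know how much protection is gained by publishing within-district variances.

## A Notations

| Notation | Description |
|---|---|
| $n=N^2$, $m=M^2$ | numbers of sites and squares |
| $q$, $h=q/N$ | side of a square in $\Lambda$ and in $[0,1]^2$ |
| $Q_a$, $A_j$, $R_e$ | squares, districts, and rectangles of tiles |
| $P$ | perimeter limit |
| $\Phi$, $\rho$ | $Pq(\log(16q/P))^{3/4}$ and $\Phi/(qN)$ |
| $w$, $T$, $\Psi$ | tile length, tiles per rectangle, and $c_0Tw(\log w)^{3/4}$ |
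| $v$, $\lambda$, $b$ | variance function, $v/n$, and $\lambda^{1/(2s+2)}$ |

## B Output-Dependent Zoning

We use two standard facts about Gaussian variables.

**Property B.1.**

- (Concentration) If $F$ is $l$-Lipschitz, then $\Pr(F(\varepsilon)>\mathbb EF(\varepsilon)+t)\le e^{-t^2/(2l^2)}$ for $t>0$.
- (Sudakov–Fernique) If two centered Gaussian vectors satisfy $\mathbb E(X_\sigma-X_{\sigma'})^2\ge\mathbb E(Y_\sigma-Y_{\sigma'})^2$ for all $\sigma,\sigma'$, then $\mathbb E\max X_\sigma\ge\mathbb E\max Y_\sigma$.

### B.1 Proof of Lemma 4.1

Let $J$ be the largest integer with $16^J\le w$, and assume $J\ge3$. For $l=0,\dots,J-1$, divide $\{1,\dots,16^J\}$ into intervals of length $4^{2J-l}$. These intervals form a tree with branching number four.

Let $W_I$ be the triangle wave that starts from zero just before $I$, rises to $|I|/4$, falls to $-|I|/4$, and returns to zero at the end of $I$. Its increments are $\pm1$ on $I$, and it vanishes off $I$. Then $\sum_uW_I(u)=0$ and $\sum_u|W_I(u)|=|I|^2/8$. Put $\alpha_I=J^{-1/2}|I|^2/8$. The sum of $\alpha_{I'}$ over the strict descendants of $I$ is at most $\alpha_I/3$.

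For signs $\sigma=(\sigma_I)$, define

$$\varphi_\sigma=J^{-1/2}\sum_I\sigma_IW_I,\qquad\psi_\sigma(u)=\Bigl\lfloor\sum_{u'\le u}\varphi_\sigma(u')\Bigr\rfloor-\Bigl\lfloor\sum_{u'<u}\varphi_\sigma(u')\Bigr\rfloor.$$

We have $|\psi_\sigma-\varphi_\sigma|<1$, $\sum_u\psi_\sigma(u)=0$ and $|\psi_\sigma|\le w/3+1$. Let $\Sigma$ be the set of $\sigma$ for which $\varphi_\sigma$ has total variation at most $2w$. For $\sigma\in\Sigma$, the vector $\psi_\sigma$ is a profile. If $\sigma$ is uniform, each increment of $\varphi_\sigma$ has second moment at most one. Markov's inequality then gives $\Pr(\sigma\in\Sigma)\ge1/2$.

Given $\sigma$ and $\sigma'$, let $\mathcal I$ consist of the intervals at which they differ while agreeing at all strict ancestors. These intervals are disjoint. For $I\in\mathcal I$,

$$\sum_{u\in I}|\psi_\sigma(u)-\psi_{\sigma'}(u)|\ge2\alpha_I-\tfrac23\alpha_I-2|I|\ge\alpha_I,$$

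because $|I|\ge4^{J+1}\ge48\sqrt J$. Hence

$$\mathbb E\bigl(D(\psi_\sigma;\varepsilon)-D(\psi_{\sigma'};\varepsilon)\bigr)^2=\sum_u|\psi_\sigma(u)-\psi_{\sigma'}(u)|\ge\sum_{I\in\mathcal I}\alpha_I.$$

Let $\sigma|I$ list the signs at $I$ and its ancestors. With independent standard normal variables $\gamma_{I,\sigma|I}$, define

$$Y_\sigma=\sum_I(3\alpha_I/8)^{1/2}\gamma_{I,\sigma|I}.$$

Then $\mathbb E(Y_\sigma-Y_{\sigma'})^2\le2\cdot\frac38\cdot\frac43\sum_{I\in\mathcal I}\alpha_I=\sum_{I\in\mathcal I}\alpha_I$. By Property B.1, it suffices to bound $\mathbb E\max_{\sigma\in\Sigma}Y_\sigma$ from below.

Choose $\sigma^*$ from the root downward, taking at each interval the sign with the larger $\gamma$. Each step examines a fresh pair of variables. The maximum of a pair has mean $\pi^{-1/2}$ and is independent of the sign attaining it. Therefore $\sigma^*$ is uniform and independent of $Y_{\sigma^*}$, and

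$$\mathbb EY_{\sigma^*}=\Bigl(\frac3{64\pi}\Bigr)^{1/2}J^{3/4}16^J.$$

When $\sigma^*\notin\Sigma$, use a fixed element of $\Sigma$ instead. Since $\operatorname{Var}Y_\sigma\le w^2/16$ for each fixed $\sigma$, we obtain, for large $w$,

$$\mathbb E\max_{\sigma\in\Sigma}Y_\sigma\ge\tfrac12\mathbb EY_{\sigma^*}-\frac w4\gtrsim w(\log w)^{3/4}.\qquad∎$$

### B.2 Proof of Lemma 4.2

Take $K_0\ge10$ and $q\ge K_0$. Then $r\le P-4$ and $r\le5q/K_0$. By increasing $K_0$, we ensure that

$$w\ge\max\{w_0,2\},\qquad c_0(\log w)^{3/4}\ge20,\qquad r(2w+2)\le8q(r/q)^{5/6}\le q/4.$$

For large $q$, we have $r\asymp P$, $\nu\asymp q/w$ and $\log w\asymp\log(16q/P)$. These give the stated relations. In particular, $T/w^2\asymp rq/w^3\gtrsim\sqrt q$.

Since $\nu w\le q/52$, the rectangles are disjoint and the cores are connected. Both $A_a$ and $Q_a$ contain half of each incident rectangle, so $|A_a|=q^2$. Also, $A_a$ fits in a box of side $q+\nu w\le2q$.

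In each lane of $R_{(a,a')}$, the row $t=-w$ belongs to $A_a$ and reaches its core. Every other site of $A_a$ in the lane is joined to this row within its column. The row $t=w+1$ plays the same role for $A_{a'}$. Thus the districts are connected. Adjacent cores touch, and every square other than $Q_a$ is joined to the exterior by a line of squares avoiding $Q_a$. Thus the complement of $A_a$ is connected.

A tile has $6w+4\le8w$ boundary edges, and a profile cuts at most $5w$ of its interior edges. The sets $A_a$ and $Q_a$ agree outside at most $4T$ tiles. Consequently,

$$|\partial A_a|\le4q+52Tw\le(4+r)q\le Pq.\qquad∎$$

### B.3 Proof of Lemma 4.3

**Property B.2** (Lueker 1998). Let $X_1,\dots,X_\ell$ be independent and uniform on $[-1,1]$. With probability at least $1-Ce^{-c\ell}$, every point of $[-\frac12,\frac12]$ is within $Ce^{-c\ell}$ of a subset sum.

We need the following consequence, with a probability bound of the same form:

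$$\text{every point of }[-\ell/10,\ell/10]\text{ is within }Ce^{-c\ell}\text{ of some }\textstyle\sum_i\tau_i|X_i|,\quad\tau_i=\pm1.\tag{4}$$

To see this, let $H$ be the sum of the first $\lfloor\ell/2\rfloor$ variables. Their signed sums are twice their subset sums minus $H$, so they approximate every point of $[-1-H,1-H]$. By Hoeffding's inequality, outside an exponentially small event, $|H|\le\ell/10$ and the absolute values of the remaining variables sum to at least $\ell/5$. Flipping the remaining signs one at a time brings their signed sum within $1$ of any point of $[-\ell/5,\ell/5]$. This proves (4).

Each contrast has coefficients that sum to zero and have Euclidean norm at most $w$. Also, $|D(\psi;g)|\le\frac12w(w+1)\operatorname{osc}(g)\le w$. Call half of the tiles *fine* and the others *coarse*. Ties below are broken in a fixed order.

**Step 1: marking the fine tiles.** In fine tile $i$, use only the profiles $\sigma_i(1,-1,0,\dots,0)$ with $\sigma_i=\pm1$. The contrast is $B_i+\sigma_iX_i$, where

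$$X_i=\tfrac12\bigl(y_{(1,0)}+y_{(1,1)}-y_{(2,0)}-y_{(2,1)}\bigr)$$

and $B_i$ is a zero-sum linear form in the other sites of the tile.

The variable $X_i$ is normal with variance one and mean in $[-1,1]$. Its density $p_i$ therefore exceeds $1/20$ on $[-1,1]$. Mark the tile with probability $\mathbf 1\{|X_i|\le1\}/(20p_i(X_i))$. Tiles are then marked independently with probability $1/10$. Given the marks, the marked $X_i$ are independent and uniform on $[-1,1]$. At least $T/25$ tiles are marked, except with probability $e^{-cT}$.

Set $\sigma_i=1$ on unmarked tiles, and put

$$B_0=\sum_{\rm fine}B_i+\sum_{\rm unmarked}X_i.$$

The sum $\sum_{\rm fine}(|B_i|+|X_i|)$ has mean at most $2Tw$ and is $w\sqrt T$-Lipschitz in $\varepsilon$. Hence $|B_0|\le3Tw$, except with probability $e^{-T/2}$.

**Step 2: approaching $\theta$.** In coarse tile $i$, let $D_i^+$ and $D_i^-$ be the largest and smallest contrasts. By Lemma 4.1, symmetry and concentration,

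$$\sum_iD_i^+\ge\tfrac12\Psi-\tfrac32Tw,\qquad\sum_iD_i^-\le-\tfrac12\Psi+\tfrac32Tw,$$

except with probability $2e^{-T/2}$. Since $\Psi\ge20Tw$, the number $\theta-B_0$ lies between these sums.

Each difference $D_i^+-D_i^-$ is at most $2w$ plus the sum of $|\varepsilon|$ over the tile. It therefore has mean at most $4w^2$, and it is $2w$-Lipschitz. Because $T/w^2\gtrsim\sqrt q$, all these differences are at most $T/500$, except with probability $Te^{-cT}$.

Select the maximizing or minimizing profile in each coarse tile so as to minimize $|\xi|$, where

$$\xi=\theta-B_0-\sum_{\rm coarse}D_i^{\pm}.$$

Switching tiles one at a time shows that $|\xi|\le T/500$ on the events above. So far, $\zeta$ has not been used.

**Step 3: reaching $\theta+\zeta$.** Choose signs $\tau_i$ that make $\sum_{\rm marked}\tau_i|X_i|$ closest to $\xi+\zeta$. Set $\sigma_i=\tau_i\operatorname{sign}(X_i)$ on the marked tiles. If $|\zeta|\le T/500$, then $|\xi+\zeta|\le T/250$. Thus (4) and $T\gtrsim\sqrt q$ give the third claim. The first claim holds by construction.

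For the second claim, condition on the coarse contrasts, all $B_i$, the marks, the unmarked $X_i$ and the marked $|X_i|$. This fixes the coarse and unmarked profiles, which do not involve $\zeta$. It also fixes $\tau$. The signs of the marked $X_i$ remain independent and fair. Hence the marked $\sigma_i$ are independent and fair for every $\zeta$. ∎

### B.4 Proof of Theorem 4.4

For bounded $q$, the claim is trivial with $C$ large. We may assume $f=0$. Indeed, a rule can subtract $f$ from the data, and adding the district means of $f$ is a fixed transformation of the release. Since $\rho/h\lesssim(P/q)^{1/6}$, a small $c$ ensures $\operatorname{osc}(g)\le1/w$.

Let $S_a(y)$ be the sum of $y$ over the core of $Q_a$, plus $\frac12y[R_e]$ for each incident edge $e$. For any profiles,

$$y[A_a]=S_a(y)+(\operatorname{div}D(y))_a.\tag{5}$$

The same identity holds for the squares, with $D_e$ replaced by

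$$D_e^\square(y)=\tfrac12\bigl(y[R_e\cap Q_a]-y[R_e\cap Q_{a'}]\bigr),\qquad e=(a,a').$$

Let $V$ attain the minimum defining $\|g\|_{\rm tr}$, and put $\theta=D^\square(g)-V$. Then $S(g)=-\operatorname{div}\theta$. For small $c$, we also have $|\theta_e|\le Tw+c\Phi\le\Psi/4$.

**The forging rule.** Draw independent $\zeta_e\sim\mathcal N(0,|R_e|/4)$, and apply Lemma 4.3 at each edge with $(\theta_e,\zeta_e)$. By the second claim of that lemma, $\omega$ is independent of $\zeta$. Put $\eta=D(y)-\theta-\zeta$. By (5), the vector of district sums is

$$S(\varepsilon)+\operatorname{div}\zeta+\operatorname{div}\eta.$$

Since $|R_e|/4\le Tw^2$, we have $\Pr(|\zeta_e|>T/500)\le2e^{-cT/w^2}$. Therefore $\|\eta\|_\infty\le Ce^{-c\sqrt q}$, except with probability $Cme^{-c\sqrt q}$.

Zero-sum forms on the rectangles are independent of the core sums and of all $\varepsilon[R_e]$. Thus $S(\varepsilon)$ is independent of $(\omega,\zeta,\eta)$. It is Gaussian, and its covariance dominates the identity because of the cores. Conditionally on $(\omega,\zeta,\eta)$, deleting $\operatorname{div}\eta$ changes the distribution by at most $4m\|\eta\|_\infty$ in total variation. The map and sums are consequently within $Cme^{-c\sqrt q}$ of

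$$(\omega,\ S(\varepsilon)+\operatorname{div}\zeta),\qquad\text{with }\omega,\ S(\varepsilon),\ \zeta\text{ independent}.\tag{6}$$

**The honest rule.** Draw a zoning from the marginal distribution of $\omega$, independently of the data $y=\varepsilon$. Given this zoning, the $D_e(\varepsilon)$ are independent $\mathcal N(0,|R_e|/4)$ variables, and they are independent of $S(\varepsilon)$. By (5), the map and sums have exactly the distribution (6). ∎

### B.5 Proof of Lemma 4.5

**Property B.3** (Ding and Wirth 2023, Proposition 2.2 and equation (11)). Let $t\ge2$ be an integer, and let $U\subset\mathbb Z^2$ be a rectangle with sides at most $2t$. Put $\Gamma_U=\max_{\emptyset\ne B\subset U}|\varepsilon[B]|/|\partial B|$. For an absolute constant $C_1$ and all $u>0$,

$$\Pr\bigl(\Gamma_U>C_1(\log t)^{3/4}+u\bigr)\le2e^{-u^2/2}.$$

The cited result concerns connected sets. It extends to all sets because $\varepsilon[B]$ and $|\partial B|$ are additive over components.

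Every district meeting $Q_a$ lies in the $5\times5$ block of squares around $Q_a$. These districts therefore have total perimeter at most $25Pq$. Grouping their intersections with $Q_a$ by the sign of the noise sum gives

$$Z_a\le2\max\{|\varepsilon[B]|:B\subset Q_a,\ |\partial B|\le26Pq\}.$$

Let $t=\max\{2,\lceil q/P\rceil\}$, and divide $Q_a$ into rectangles $U$ with sides in $[t,2t]$. For each $B$ above,

$$\sum_U|\partial(B\cap U)|\le|\partial B|+4q^2/t\le30Pq.$$

Put $\mu=C_1(\log t)^{3/4}+2(\log t)^{1/2}$. Integrating Property B.3 gives $\mathbb E(\Gamma_U-\mu)_+^2\le4t^{-2}$. Since $|\partial(B\cap U)|\le4|U|$,

$$|\varepsilon[B]|\le30\mu Pq+4\sum_U|U|(\Gamma_U-\mu)_+.$$

The last term does not depend on $B$, and its root mean square is at most $8q^2/t\le8Pq$. Finally, $\mu\lesssim(\log(16q/P))^{3/4}$. ∎

### B.6 Proof of Theorem 4.6

For a union $U$ of squares, let $\#U$ be the number of its squares. Let $d(U)$ be the number of edges joining them to the other squares. By the max-flow min-cut theorem (Gale 1957), some nonempty proper $U$ satisfies

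$$|g[U]|=qN\|g\|_{\rm tr}\,d(U).$$

Passing to the complement if necessary, assume $\#U\le m/2$.

We have $d(U)\ge\frac12\sqrt{\#U}$. If $U$ contains a full row of squares, at least $M/2$ columns contain a cut edge, and similarly for a full column. Otherwise, every row and column meeting $U$ contains a cut edge.

Put $\pi_j=|A_j\cap U|/n_j$ and $F(u)=\sum_j\pi_ju[A_j]$. Then

$$F(u)-u[U]=\sum_j\sum_a\bigl(\pi_j-\mathbf 1\{Q_a\subset U\}\bigr)u[A_j\cap Q_a].$$

Only districts meeting both $U$ and its complement contribute. They lie in those squares whose $5\times5$ block contains a cut edge. These squares form a deterministic family of size at most $25d(U)$. Lemma 4.5 gives

$$\mathbb E\max_\omega|F(\varepsilon)|\lesssim q\sqrt{\#U}+\Phi\,d(U)\lesssim\Phi\,d(U).$$

Within each district, the coefficients $\pi_j-\mathbf 1_U$ sum to zero over the sites. Hence

$$|F(g)-g[U]|\lesssim q^2d(U)\operatorname{osc}(g)=qN\,d(U)\,h\operatorname{osc}(g).$$

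Under the hypothesis, the left side is at most $|g[U]|/4$. The statistic $F(y-f)$ is computable from the release. Reject $f$ when $|F(y-f)|>|g[U]|/2$. Either error requires $|F(\varepsilon)|\ge|g[U]|/4$, so Markov's inequality completes the proof. ∎

## C Variance Function

### C.1 Proof of Lemma 5.1

We use the following standard Sobolev inequalities.

**Property C.1.** Let $g\in H^{s+1}([0,1]^2)$ and $b>0$.

- (Interpolation) $b^t\|g\|_{H^t}\lesssim\|g\|_{(b)}$ for $0\le t\le s+1$.
- (Gagliardo–Nirenberg) $b\|g\|_\infty\lesssim\|g\|_{(b)}$.
- (Scaled Sobolev–Poincaré) On a rectangle $G\subset[0,1]^2$ with sides in $[h,5h]$,
$$\bigl(\max_Gg-\min_Gg\bigr)^2\lesssim\sum_th^{2t-2}|g|_{H^t(G)}^2.$$
Here $t$ runs over $\{1,\dots,\lfloor s+1\rfloor\}\cup\{s+1\}$, and $|\cdot|_{H^t}$ is the Sobolev–Slobodeckij seminorm.

Let $G_a\subset[0,1]^2$ be the rectangle covered by the $5\times5$ block around $Q_a$. Put

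$$o_a(g)=\max_{G_a}g-\min_{G_a}g,\qquad\Omega(g)^2=h^2\sum_ao_a(g)^2.$$

The $G_a$ have bounded overlap. For every $b\ge h$, Property C.1 gives

$$\Omega(g)^2\lesssim\sum_th^{2t}\|g\|_{H^t}^2\lesssim(h/b)^2\|g\|_{(b)}^2.\tag{7}$$

Regard $Lg$ as a step function on the cells of side $1/N$. The rectangle $G_a$ contains the convex hull of the inputs of each district meeting $Q_a$. Therefore $|g-Lg|\le o_a(g)$ on the cells of $Q_a$, and

$$\bigl|\|g\|_2-\|Lg\|_n\bigr|\le\Omega(g).$$

This yields $\|Lg\|_n\lesssim\|g\|_{(b)}$. Applying (7) with a large constant multiple of $h$ in place of $b$, and rearranging, gives

$$\|g\|_2\le2\|Lg\|_n+Ch^{s+1}\|g\|_{\mathcal H}.$$

Since $h\le b$, the norm equivalence follows. The bound on $\|g\|_\infty$ is part of Property C.1. ∎

### C.2 Proof of Lemma 5.2

Define $\Xi=\sup_{g\ne0}|\langle\varepsilon,Lg\rangle_n|/\|g\|_{(b)}$. For $u=\hat f-f^\circ$, the first-order condition in (2) reads

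$$\|Lu\|_n^2+\lambda\|u\|_{\mathcal H}^2=\langle\varepsilon,Lu\rangle_n+\langle f-Lf^\circ,Lu\rangle_n-\lambda\langle f^\circ,u\rangle_{\mathcal H}.$$

Since $Lu$ is constant on districts, $f$ can be replaced by its district means. The Cauchy–Schwarz inequality and Lemma 5.1 then give the stated inequality. It remains to bound $\Xi$.

**Honest rules.** Each functional $g\mapsto(Lg)_i$ has norm at most $C/b$ in the Hilbert space dual to $\|\cdot\|_{(b)}$. The noise is centered, has independent coordinates, and is independent of $L$. Therefore

$$\mathbb E\Xi^2\lesssim\frac1{nb^2}.\tag{8}$$

**General rules.** Let $L^\square$ be the operator $L$ for the zoning into squares. The bound (8) applies to it. For any zoning,

$$|\langle\varepsilon,Lg-L^\square g\rangle_n|=\frac1n\Bigl|\sum_{a,j}(L_jg-L_a^\square g)\,\varepsilon[A_j\cap Q_a]\Bigr|\le\frac1n\sum_ao_a(g)Z_a\le\frac{\Omega(g)}{q^2}\Bigl(\frac1m\sum_aZ_a^2\Bigr)^{1/2}.$$

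Using (7), Lemma 4.5, the identity $h\Phi/q^2=\rho$ and (1), we get $\mathbb E\Xi^2\lesssim\rho^2/b^2$.

**Polygonal rules.** At most $25p$ districts meet $Q_a$. Intersections of $p$ half-planes have VC dimension bounded in terms of $p$. Dudley's entropy bound and Property B.1 give $\mathbb E\max_A\varepsilon[A\cap Q_a]^2\le C_pq^2$ over this class. The previous argument thus applies with $\Phi$ replaced by $q$, which replaces $\rho$ by $n^{-1/2}$. ∎

### C.3 Proof of Theorem 5.3

Extend $f$ to a Hölder function on $\mathbb R^2$ with bounded norm and fixed compact support. Its Littlewood–Paley block at frequency $2^l$ has norm at most $C2^{-ls}$ in both $L^\infty$ and $L^2$. Let $f^\circ$ be the sum of the blocks up to frequency $1/b$. Then

$$\|f-f^\circ\|_\infty\lesssim b^s,\qquad\|f^\circ\|_{\mathcal H}\lesssim b^{-1}.$$

In the averaging version, $f[A_j]/n_j=L_jf$. In the centroid version, expand $f$ at $z_j$. The linear term, when present, averages to zero, so

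$$|f[A_j]/n_j-L_jf|\lesssim h^{\min\{s,2\}}\le b^s+h^2.$$

Lemma 5.2 gives the risk bound.

By (2) and Lemma 5.1, $\mathrm{sd}(x)^2\asymp\lambda\sup_gg(x)^2/\|g\|_{(b)}^2\lesssim\lambda b^{-2}=b^{2s}$. For the reverse inequality, take $g=\chi((\cdot-x)/b)$, where $\chi$ is a fixed smooth bump with $\chi(0)=1$. This function satisfies $\|g\|_{(b)}\lesssim b$. ∎

### C.4 Proof of Theorem 5.5

For an integer $1\le\kappa\le M$, let $g_\kappa(x)=\cos(2\pi\kappa x^{(1)})$, where $x^{(1)}$ is the first coordinate. Along a row of sites,

$$\sum_{i=1}^u\cos\frac{2\pi\kappa(i-1/2)}N=\frac{\sin(2\pi\kappa u/N)}{2\sin(\pi\kappa/N)}.\tag{9}$$

This sum vanishes at $u=N$. Since $\kappa\le N/2$, its absolute value is at most $N/(4\kappa)$. Multiplying the partial sums by $q$ gives a horizontal flow with divergence $(g_\kappa[Q_a])_a$. Thus $\|g_\kappa\|_{\rm tr}\le1/(4\kappa)$. Also, $h\operatorname{osc}(g_\kappa)\le4\pi\kappa h^2\le4\pi/\kappa$. Consequently, there is an absolute $c_1>0$ such that

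$$\alpha g_\kappa\text{ satisfies the hypotheses of Theorem 4.4 whenever }0\le\alpha\le c_1\rho\kappa.\tag{10}$$

Under Assumption 5.4, the distance in that theorem is at most $Cn\exp(-c(\log n)^{5/4})\le1/4$.

Fix a small $\delta\le1/2$, and suppose $b\le\delta$. Put $\kappa=\lceil\delta/b\rceil$, so that $\kappa\le2\delta/b\le M$. Let $\alpha=c_1\rho\kappa$ and $g=\alpha g_\kappa$. For honest data from $-g$, Lemma 5.2 with $f^\circ=-g$ gives

$$\mathbb E\|\hat f+g\|_2\lesssim\frac1{b\sqrt n}+\alpha(\kappa h)^2+\alpha(\kappa b)^{s+1}\lesssim\alpha\Bigl(\frac1{\delta\rho\sqrt n}+\delta^2+\delta^{s+1}\Bigr).$$

Choose $\delta$ small and then $n$ large. By (1), the expectation is at most $\alpha/100$. Since $\|g\|_2=\alpha/\sqrt2$, we have $\|\hat f\|_2\ge\alpha/2$ with probability at least $0.95$.

By (10), data from $0=-g+g$ can be zoned to imitate such an honest release within distance $1/4$. As $\alpha\gtrsim\rho/b$, the claim follows. ∎

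### C.5 Proof of Theorem 5.6

The claimed rate is $h^s+\rho^{s/(s+1)}$.

**Upper bound.** The choice (3) gives $b=\max\{\rho^{1/(s+1)},h\}$, which lies in $[h,3]$ by (1). Then $\rho/b\le b^s$, and Theorem 5.3 applies. For the centroid version, we also need $h^2\lesssim b^s$. This is immediate for $s\le2$. If $q^2\le\sqrt n$, then $h^2\le n^{-1/2}\le\rho\le3b^s$.

**Lower bound.** Suppose that $g\in\mathcal C^s$, and that releases for $0$ and $g$ under suitable rules are within total variation distance $1/4$. Integrate

$$\|\tilde f\|_2+\|\tilde f-g\|_2\ge\|g\|_2$$

over the common part of the two distributions. This shows that every estimator has maximal risk at least $\frac38\|g\|_2$. We apply this twice, noting that $c\kappa^{-s}g_\kappa\in\mathcal C^s$ for small $c$.

First take $g=ch^sg_M$. By (9), it sums to zero over every square. The zoning into squares is regular and gives identically distributed releases for $0$ and $g$. Hence the minimax risk is at least a constant times $h^s$.

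If $\rho^{1/(s+1)}<h$, this completes the proof. Otherwise, let $\kappa=\lceil\rho^{-1/(s+1)}\rceil\le M$ and $g=c\kappa^{-s}g_\kappa$, with $c\le c_1$. Since $\kappa^{-s}\le\rho\kappa$, statement (10) provides rules with regular zonings whose releases for $g$ and $0$ are within distance $1/4$. The minimax risk is therefore at least a constant times $\kappa^{-s}\asymp\rho^{s/(s+1)}$. ∎
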